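# Evolving Mean Shift with a Broad Kernel: Greedy Spirals and a Nearly Optimal Point Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evolving mean shift (EMS) algorithm moves one of $N$ data points at a time, always choosing the largest energy reduction. This paper asks whether that is the fastest order. For a fixed Epanechnikov kernel that covers the data, in dimension $d\ge2$, we show that it loses a factor of order $\ln N$ in the worst case. For large $N$, greedy selection can lock into a cyclic order and collapse the cluster along a planar spiral. The diameter then shrinks by a factor close to $e^{-2.0888}$ per $N$ moves. On a standard normal sample this happens with probability bounded away from zero as $N\to\infty$. Visiting the points in arithmetic progressions with random strides improves the asymptotic factor to $N^{-1+o(1)}$ on every dataset. On almost all data, this exponent is optimal among data-independent orders, and no selection rule improves it by more than a factor $1+1/d$.

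## 1 Introduction

Blurring mean shift clusters a dataset by moving all points simultaneously to local averages [2]. In the EMS algorithm of Zhao, Yang, Tao and Liu [1], only the point that most reduces an energy is moved. They prove exponential convergence for a broad kernel with a global bandwidth, and they argue that greedy selection saves iterations. Later variants choose the point at random [3]. We ask how fast one-point moves can collapse a cluster in this regime, and whether greedy selection attains that speed.

With a broad Epanechnikov kernel, EMS is coordinate descent with the Gauss–Southwell rule. The standard guarantee for this rule is at least as good as that for independent uniform sampling [4]. Randomly permuted orders have been analyzed for permutation-invariant quadratics [5–7], and recently for all smooth strongly convex functions [8]. The EMS energy is a singular endpoint of the permutation-invariant family. These works neither identify the best order for it nor show that greedy selection falls behind.

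Two geometric lines of work are also close. Grinfeld, Volkov and Wade [9] remove the point farthest from the centroid, but replace it with an independent random point. Limit shapes of averaging schemes with a prescribed order are classically found from a subdominant eigenvalue [10]. We use that idea too, and the difficulty is that EMS chooses its own order.

Our results concern a fixed broad Epanechnikov kernel unless stated otherwise. A *sweep* is $N$ moves, and the *rate* is the asymptotic decrease of the logarithm of the diameter per sweep.

First, for $d\ge2$ and large $N$, all data near a certain logarithmic spiral lock greedy EMS into a cyclic order, with rate tending to $2.0888\ldots$. The size of the neighborhood does not depend on $N$. A standard normal sample enters it after one sweep with probability bounded below.

Second, a random stride rule has rate at least $\ln N-O(\ln\ln N)$ on all data. The gap between the two rules persists for the Gaussian kernel on an open set of datasets.

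Third, on almost all data, no data-independent order has rate above $(1+o(1))\ln N$, and no rule at all has rate above $(1+1/d+o(1))\ln N$.

Lastly, greedy selection does protect the limit against any minority of outliers. A combination of the two rules keeps this protection and, unless a majority of the points coincide, has the faster rate.

## 2 Energy Function and Convergence Rate

Let $x_1,\dots,x_N\in\mathbb R^d$, with $N\ge3$, and put $n=N-1$. For a global bandwidth $h$, the energy of [1] is a constant multiple of $\sum_{i<j}(1-K((x_i-x_j)/h))$. A *move* of point $i$ is

$$x_i\leftarrow \frac{\sum_{j\ne i}g_{ij}x_j}{\sum_{j\ne i}g_{ij}}. \tag{1}$$

For the Gaussian kernel $K(x)=e^{-|x|^2}$, the weights are $g_{ij}=e^{-|x_i-x_j|^2/h^2}$. For the Epanechnikov kernel $K(x)=(1-|x|^2)_+$, they are $g_{ij}=\mathbf 1(|x_i-x_j|<h)$.

Write $m_t$, $D_t$ and $V_t=\sum_i|x_i-m_t|^2$ for the centroid, diameter and scatter after $t$ moves. Moves stay in the convex hull, so $D_t$ is nonincreasing. The *lower* and *upper rates* of a run are the $\liminf$ and $\limsup$ of $-(N/t)\ln D_t$.

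The Epanechnikov kernel is *broad* if $h>D_0$. The energy is then a multiple of $V_t$, and moving point $i$ gives

$$x_i^{\rm new}=m_{t+1}=m_t+\frac{m_t-x_i}{n},\qquad V_{t+1}=V_t-\frac Nn|x_i-m_t|^2. \tag{2}$$

Thus greedy EMS moves a point farthest from the centroid to the mean of the others. Ties may be broken arbitrarily. The usual Gauss–Southwell argument gives $V_{t+1}\le(1-1/n)V_t$, so its lower rate is at least $1/2$.

## 3 Greedy Point Selection

In Sections 3.1–3.4, $d\ge2$ is fixed, and constants are independent of $N$ unless stated otherwise. We identify the first coordinate plane with $\mathbb C$. Division by a complex number acts as usual on this plane and divides the other coordinates by its modulus.

### 3.1 The Spiral

The equation $\sigma=1-e^{-\sigma}$ has a double root at $0$. Its other roots are simple and have the form $1+W_k(-1/e)$, where $W_k$ are branches of the Lambert function [11]. Among them, those with the largest real part are $s$ and $\bar s$, where

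$$s=-\lambda+\mathrm i\omega,\qquad \lambda=2.0888\ldots,\quad \omega=7.4614\ldots.$$

The rest have real part below $-2.5$. The spiral $\gamma(\tau)=e^{s\tau}$ satisfies

$$\gamma'(\tau)=\gamma(\tau)-\gamma(\tau-1),\qquad \gamma(\tau)=\int_{\tau-1}^{\tau}\gamma. \tag{3}$$

Put $F(u)=|\gamma(-u)-1|$. The first lemma says that on this spiral the oldest point is the farthest from the newest.

**Lemma 1** *There are $c,\delta_*>0$ with the following properties.*

*(a) If $1\le u'\le5/4$ and $0\le u\le u'$, then $F(u')-F(u)\ge c(u'-u)$.*

*(b) Let $n\le J\le5n/4$. Suppose that $|v_k-\gamma(-k/n)|\le\delta_*$ for $0\le k\le J$, and $|n(v_k-v_{k+1})-\gamma'(-k/n)|\le\delta_*$ for $0\le k<J$. Then $|v_J-v_0|>|v_k-v_0|$ for all $k<J$.*

*Proof.* Let $u_0=2\pi/\omega<1$. On $[0,u_0]$ we have $F\le1+e^{\lambda u_0}<7$, whereas $F(1)=|s|>7.7$. On $[u_0,5/4]$ we have $\sin\omega u\ge0$, so

$$(F^2)'(u)=2e^{\lambda u}\big(\lambda(e^{\lambda u}-\cos\omega u)+\omega\sin\omega u\big)$$

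is bounded below by a positive constant. This proves (a), and also (b) for $k\le u_0n$. For $u_0n<k<J$, expanding the square gives

$$n\big(|v_{k+1}-v_0|^2-|v_k-v_0|^2\big)\ge(F^2)'(k/n)-O(\delta_*)>0.\qquad∎$$

### 3.2 Stability of the Cyclic Order

Call a sequence $(y_t)_{t\ge-n}$ *cyclic* if $y_t=\frac1n\sum_{k=1}^ny_{t-k}$ for all $t\ge0$. Such a sequence describes a run that always moves its oldest point, the dataset at time $t$ being $y_{t-n},\dots,y_t$. It satisfies

$$n(y_{t+1}-y_t)=y_t-y_{t-n}\qquad(t\ge0). \tag{4}$$

By Hurwitz's theorem, $n(e^{\sigma/n}-1)=1-e^{-\sigma}$ has a root $s_N\to s$. Put

$$z=e^{s_N/n},\qquad \lambda_N=-N\ln|z|.$$

Then $(z^t)$ is cyclic and $\lambda_N\to\lambda$.

**Lemma 2** *There are $C,\eta>0$ such that, for large $N$, every cyclic sequence with $|y_t|\le1$ for $-n\le t\le0$ has the form*

$$y_t=b+\operatorname{Re}(az^t)+r_t,$$

*where $b\in\mathbb R^d$, $a\in\mathbb C^d$, $|a|,|b|\le C$ and $|r_t|\le Ce^{-\eta t/n}|z|^t$.*

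*Proof.* Define $y(\tau)=y_{\lfloor n\tau\rfloor}$ on $[-1,0)$, and $y(\tau)=\int_{\tau-1}^\tau y$ for $\tau\ge0$. This function is bounded by $1$. On $[0,\infty)$ it is $2$-Lipschitz and solves $y'(\tau)=y(\tau)-y(\tau-1)$ almost everywhere.

We use the spectral expansion for linear delay equations [12, Ch. 7]. It expresses a solution as the sum of the modes whose characteristic roots have real part above $-2.5$, plus $O(e^{-2.5\tau})$. The coefficients and the error are bounded in terms of the supremum norm of a continuous initial segment, here $y|_{[0,1]}$. Boundedness excludes the mode $\tau$. Hence

$$y(\tau)=b_0+\operatorname{Re}(a_0e^{s\tau})+O(e^{-2.5\tau}),\qquad |a_0|,|b_0|=O(1).$$

The values $y(t/n)$ satisfy the cyclic recurrence up to $O(1/n)$. By the discrete Gronwall inequality, $y_t-y(t/n)=O_T(1/n)$ for $t\le Tn$.

Since $\lambda<2.5$, we can fix an integer $T$ with the following property for large $N$. The cyclic sequence $y_t-b_0-\operatorname{Re}(a_0z^t)$ is $O(1)$ on $[-n,Tn]$, and has norm at most $\frac12|z|^{Tn}$ on $[Tn-n,Tn]$.

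Apply the same argument to this remainder from time $Tn$, and repeat. Stage $k$ has coefficients $a_k=O(2^{-k})$ and $b_k=O(2^{-k}|z|^{kTn})$, and its remainder is $O(2^{-k}|z|^{kTn})$ on $[kTn-n,(k+1)Tn]$. Take $a=\sum a_k$, $b=\sum b_k$ and $\eta=(\ln2)/T$. ∎

### 3.3 Locking into the Spiral

Say that a run *spirals* if it eventually always selects the least recently moved point, and

$$m_t=b+\operatorname{Re}(az^t)+o(|z|^t)$$

with $\operatorname{Re}a$ and $\operatorname{Im}a$ linearly independent. Such a run has rate exactly $\lambda_N$. Its points approach an affine image of a planar logarithmic spiral, with error small relative to their diameter.

**Theorem 1** *Let $d\ge2$. There is $\varepsilon_0>0$ such that the following holds for all large $N$. If the points can be labelled $y_{-n},\dots,y_0$ with $|y_j-\gamma(j/n)|\le\varepsilon_0$, then greedy EMS with a broad Epanechnikov kernel spirals. Moreover $D_t\asymp e^{-\lambda_Nt/N}$ for all $t\ge0$, with constants independent of $N$.*

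*Proof.* Put $y_t=m_t$ for $t\ge1$, and call $j$ the birth time of $y_j$. After $t$ moves, let $o_t$ be the earliest birth time still present, and let $\ell_t$ be the birth time selected next. Let $\delta_t$ be the maximum of $1/n$, $|m_0-1|$ and all $|y_j-\gamma(j/n)|$ with $j\le t$. By Eq. 3, $\delta_0=O(\varepsilon_0+1/n)$.

*Step 1: the order is approximately cyclic.* Put $C_1=4e^{5\lambda}/c$. We claim that, while $t\le5n$ and $C_1\delta_t\le1/4$,

$$n\le t-o_t\le n+C_1\delta_tn,\qquad 0\le\ell_t-o_t\le C_1\delta_tn. \tag{5}$$

Assume this at earlier times. Both $o_t$ and $\delta_t$ are nondecreasing, so no birth time above $o_t+C_1\delta_tn$ has been removed. Exactly $n+1$ birth times are present, which gives the first pair of inequalities. Next, $|y_j-m_t|$ is within $2\delta_t$ of $e^{-\lambda t/n}F((t-j)/n)$. Comparing $\ell_t$ with $o_t$ by Lemma 1(a) gives the second pair.

Eqs. 2, 3 and 5 now yield

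$$n(m_{t+1}-m_t)=m_t-y_{\ell_t}=\gamma'(t/n)+O(\delta_t). \tag{6}$$

Thus $\delta_{t+1}\le(1+C/n)\delta_t$. For small $\varepsilon_0$ and large $N$, the induction reaches $t=5n$ with $\delta_{5n}=O(\varepsilon_0+1/n)$.

*Step 2: the order becomes exactly cyclic.* For $2n\le t\le5n$ we have $o_t\ge1$. By Eq. 6, Lemma 1(b) applies to $v_k=y_{t-k}/\gamma(t/n)$ with $J=t-o_t$. The oldest point is therefore selected at each of these times. At time $t_0=3n+1$, the dataset is $y_{t_0-n},\dots,y_{t_0}$.

*Step 3: the order stays cyclic.* Let $\tilde y$ be the cyclic continuation of this dataset. It agrees with the greedy run up to time $5n$. Put $\delta=\varepsilon_0+1/n+|s_N-s|$. Lemma 2, applied to $\tilde y_t-z^t$ from time $t_0$, and Eq. 4 give

$$\tilde y_t=b+z^t+O(\delta|z|^t),\qquad n(\tilde y_{t+1}-\tilde y_t)=sz^t+O(\delta|z|^t)$$

for all $t\ge t_0$. For every $t\ge5n$, Lemma 1(b) then applies to $v_k=(\tilde y_{t-k}-b)/z^t$ with $J=n$. By induction, the greedy run follows $\tilde y$ forever.

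Lemma 2 also gives the required expansion, with $a=(1,-\mathrm i,0,\dots,0)+O(\delta)$. The last display gives $D_t\asymp|z|^t$ for $t\ge5n$, and monotonicity extends this to smaller $t$. ∎

**Corollary 1** *Let $d\ge2$, let $N$ be large, and use the Gaussian kernel with any fixed bandwidth. On a nonempty open set of datasets, greedy EMS follows a cyclic order and has rate $\lambda_N$.*

*Proof.* Constants here may depend on $N$. By scaling, we may take $h$ as large as needed. Regard a dataset as a list $Y$, oldest first, modulo translation. Let $L$ be the linear map that moves the oldest point by Eq. 2 and puts it last. Lemma 2 gives $\|L^t\|\le C|z|^t$. The lists $Z_t=(z^{t-n},\dots,z^t)$ form an orbit of $L$.

The Gaussian weights are $1+O(D_t^2/h^2)$, so a Gaussian move of the oldest point gives $Y_{t+1}=LY_t+O(\|Y_t\|^3/h^2)$. For $Y_0$ near $Z_0$ and $h$ large, induction along the cyclic run yields

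$$\|Y_t-Z_t\|\le C|z|^t\Big(\|Y_0-Z_0\|+h^{-2}\sum_{j\ge0}|z|^{2j}\Big).$$

Up to a common positive factor, the energy reduction of point $i$ is $|x_i-m_t|^2+O(D_t^4/h^2)$. On $Z_t$, the oldest point maximizes the first term with a margin proportional to $|z|^{2t}$, by Lemma 1(b). It is therefore the greedy choice on $Y_t$ as well, and $D_t\asymp|z|^t$. ∎

### 3.4 Convergence Rate on a Normal Sample

The spiral need not be present in the input. The first sweep replaces a normal sample by the path of its centroid, and that path can have any shape allowed by the centroid constraint.

**Theorem 2** *For each $d\ge2$ there is $c_d>0$ such that the following holds for all large $N$. If the points are independent and standard normal in $\mathbb R^d$, then with probability at least $c_d$, greedy EMS with a broad Epanechnikov kernel spirals and $D_t\asymp N^{-1/2}e^{-\lambda_Nt/N}$ for all $t\ge N$.*

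*Proof.* In this proof $x_i$ denotes an initial position. Let $p$ be the density of $|x_i|$, let $\tau(r)=P(|x_i|>r)$, and let $\theta$ be uniform on the unit sphere. Stirling's inequality gives

$$rp(r)\le\frac{2(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\le\sqrt{d/\pi}. \tag{7}$$

Define continuous functions on $[0,1]$ by

$$\kappa(\tau(r))=\frac{rp(r)}d,\qquad \mu(\tau)=\gamma(\tau-1),\qquad \xi(\tau)=(1-\kappa(\tau))\mu(\tau)-\int_0^\tau\mu.$$

Then $\kappa(0)=\kappa(1)=0$, $|\mu|<9$, and $\xi(1)=0$ by Eq. 3. Put $M=10$ and fix a small $\varepsilon>0$. We find an event on which $\sqrt N\,m_t$ follows $\mu(t/N)$ throughout the first sweep.

*Step 1: the event.* Let $S_N(r)=N^{-1/2}\sum_ix_i\mathbf 1(|x_i|\le r)$. Consider

$$\sup_r|S_N(r)-\xi(\tau(r))|<\varepsilon,\qquad \min_i|x_i|>3M/\sqrt N. \tag{8}$$

A measurable VC class with a square-integrable envelope satisfies the functional central limit theorem [13]. Hence $S_N$ converges in law, in the supremum norm, to $B(v(r))$. Here $B$ is Brownian motion in $\mathbb R^d$, and $v(r)=\frac1d\int_0^ru^2p(u)\,du$ increases strictly from $0$ to $1$.

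Every continuous path starting at $0$ lies in the support of Wiener measure. So the first condition in Eq. 8 has probability bounded below, even with $\varepsilon/2$ in place of $\varepsilon$. The second has probability $(1-O(N^{-d/2}))^N$, which is bounded below because $d\ge2$. Conditioning on it amounts to redrawing $O_P(1)$ points, which changes $S_N$ uniformly by $o_P(1)$. Thus Eq. 8 has probability bounded below.

We also impose three conditions whose probability tends to one:

- All norms are at most $\ln N$, and at most $N^{0.6}$ of them are below $2N^{-1/4}$.
- The empirical tail function of the norms is uniformly within $o(1)$ of $\tau$.
- For all $r\in[N^{-1/4},2\ln N]$ and all $2M$-Lipschitz functions $\psi$ on the sphere with $|\psi|\le2M$, the region $G=\{u\theta:0\le u\le r+\psi(\theta)/\sqrt N\}$ satisfies

$$N^{-1/2}\sum_{x_i\in G}x_i=S_N(r)+rp(r)\,E[\theta\psi(\theta)]+o(1) \tag{9}$$

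uniformly, whichever boundary points of $G$ are included.

The first two are standard. For the third, fix $\eta>0$. Partition the ball of radius $3\ln N$ into cells, using finitely many sets of directions of diameter at most $\eta$, and radial intervals of length $\eta/\sqrt N$. Each cell has expected count $O(\sqrt N)$. By Bernstein's inequality, with probability tending to one, every count is within $N^{1/3}$ of its expectation.

The layer between the sphere of radius $r$ and $\partial G$ meets $O_\eta(1)$ cells, so the count errors contribute $o(1)$ to Eq. 9. Since $rp(r)$ is bounded, the cells cut by the two boundaries contribute $O(\eta)$, as does the variation of $x$ within cells. The expected signed contribution of the layer is $rp(r)E[\theta\psi(\theta)]+o(1)$. Letting $\eta\to0$ slowly proves Eq. 9.

From now on we work on the intersection of these events. All $o(1)$ terms are uniform in $t$.

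*Step 2: the unmoved points.* Let $e_t=\max_{0\le j\le t}|\sqrt N\,m_j-\mu(j/N)|$. Eq. 8 gives $e_0<\varepsilon$. Suppose that $1\le t\le N$ and $e_{t-1}\le1$.

Then $|m_j|\le M/\sqrt N$ for $j<t$. By Eq. 8, at each of these times every unmoved point is farther from the centroid than every moved point. So the first $t$ moves select distinct points. Let $R_j$ be the distance from $m_j$ to the point selected at move $j+1$, and put $R=\min_{j<t}R_j$. Up to boundary points, the set $A_t$ of unmoved points is the part of the sample in

$$G=\bigcap_{j<t}\{x:|x-m_j|\le R_j\}.$$

For $l<j$, the point selected at move $j+1$ was available at move $l+1$, so $R_l\ge R_j-2M/\sqrt N$. The first $j$ selected points thus have norms at least $R_j-3M/\sqrt N$. All other points have norms at most $R_j+M/\sqrt N$. It follows that

$$\tau(R_j)=j/N+o(1),\qquad \tau(R)=t/N+o(1). \tag{10}$$

Suppose first that $R\ge N^{-1/4}$. The $j$-th ball has radial function

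$$\langle\theta,m_j\rangle+\sqrt{R_j^2-|m_j|^2+\langle\theta,m_j\rangle^2}=R_j+\langle\theta,m_j\rangle+O(N^{-3/4}),$$

which is $2|m_j|$-Lipschitz. Hence Eq. 9 applies with $r=R$ and

$$\psi(\theta)=\min_{j<t}\sqrt N\big(R_j-R+\langle\theta,m_j\rangle\big)+o(1).$$

Only indices with $R_j\le R+2M/\sqrt N$ can attain this minimum. By Eq. 10, they satisfy $j/N=t/N+o(1)$. Since $R_j\ge R$, with equality for some $j$, we obtain

$$|\psi(\theta)-\langle\theta,\mu(t/N)\rangle|\le e_{t-1}+o(1).$$

Now $E[\theta\langle\theta,\mu\rangle]=\mu/d$, and $|E[\theta g(\theta)]|\le\|g\|_\infty/\sqrt d$ for every bounded $g$. Combining Eqs. 7–10 with the definition of $\xi$ gives

$$\Big|N^{-1/2}\sum_{x\in A_t}x-\mu(t/N)+\int_0^{t/N}\mu\Big|\le\varepsilon+\frac{e_{t-1}}{\sqrt\pi}+o(1). \tag{11}$$

If instead $R<N^{-1/4}$, then $A_t$ has at most $N^{0.6}$ points, each of norm below $2N^{-1/4}$. In that case $t/N=1-o(1)$, and the left side of Eq. 11 is $o(1)$. So Eq. 11 holds in both cases.

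*Step 3: closing the induction.* The moved points lie at $m_1,\dots,m_t$, so $nm_t=\sum_{x\in A_t}x+\sum_{j=1}^{t-1}m_j$. Since $1/\sqrt\pi<0.6$, Eq. 11 gives, for large $N$,

$$|\sqrt N\,m_t-\mu(t/N)|\le2\varepsilon+0.6\,e_{t-1}+\frac1N\sum_{j<t}e_j.$$

By induction, $e_t\le5\varepsilon(1+2.5/N)^t<61\varepsilon<1$ for all $t\le N$. After one sweep, the dataset scaled by $\sqrt N$ satisfies the hypothesis of Theorem 1, provided $62\varepsilon\le\varepsilon_0$ and $N$ is large. ∎

### 3.5 Robustness to Noise

Greedy selection does have an advantage, which supports the noise robustness reported in [1]. The case $r=0$ below corresponds to the coherence condition for exact recovery by matching pursuit [14, 15], applied to a regular simplex.

**Proposition 1** *Use a broad Epanechnikov kernel in any dimension. Let $S$ consist of $N-k$ of the points, where $k<N/2$, and suppose that they lie within distance $r$ of their centroid $m_S$. Then the limit of greedy EMS lies within $Nr/(N-2k)$ of $m_S$.*

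*Proof.* If no point of $S$ is ever selected, all of them equal the limit. Otherwise, consider the first time one is selected. Let $m$ be the centroid at that time and $R$ the largest distance from it. Deviations from $m$ sum to zero, so $(N-k)|m_S-m|\le kR$. Also $R\le r+|m_S-m|$. Hence $R+|m_S-m|\le Nr/(N-2k)$. The whole dataset is then within this distance of $m_S$, and later moves stay in its convex hull. ∎

## 4 The Random Stride Algorithm

The following rule never looks at the data. Index the points by $\mathbb Z_N$.

**Algorithm 1** EMS with random strides

*Input:* points $X_i$, $i\in\mathbb Z_N$, and a tolerance. *Output:* the contracted dataset.

- Draw $g$ uniformly from the residues coprime to $N$, independently of earlier draws.
- Move the points with indices $g,2g,\dots,Ng$, in this order, by Eq. 1.
- Repeat until the diameter is below the tolerance.

### 4.1 Convergence Rate

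Let $\varphi$ be Euler's function, and put

$$H=2+2\ln N,\qquad \beta_N=\frac{H(H+1)}{3\varphi(N)}.$$

The proof averages a Fourier sum over a multiplier, an idea borrowed from the theory of good lattice points [16].

**Theorem 3** *For every dataset in any dimension, Algorithm 1 with a broad Epanechnikov kernel satisfies*

$$E\,D_{lN}\le2\sqrt N\,\beta_N^{\,l}D_0\qquad(l\ge0).$$

*Its lower rate is almost surely at least $\ln(1/\beta_N)=\ln N-O(\ln\ln N)$. The rate bound also holds for the Gaussian kernel with any fixed bandwidth.*

*Proof.* Let $\zeta=e^{-2\pi\mathrm i/N}$, and let $\|k\|$ be the distance from $k$ to $N\mathbb Z$. Define

$$\hat X(k)=\frac1N\sum_{j=1}^NX_j\zeta^{jk},\qquad W(X)=\sum_{k\in\mathbb Z_N\setminus\{0\}}|\hat X(k)|.$$

Fourier inversion and Parseval's identity give $D/2\le W\le\sqrt N\,D$. Relabelling by a stride permutes the nonzero frequencies, so it preserves $W$.

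Consider one Epanechnikov sweep, with the initial centroid at the origin. Let $x_j=X_{gj}$, let $y_j$ be the new position of this point, and put $y_0=0$. Eq. 2 reads $ny_j=Ny_{j-1}-x_j$. With $w_k=N\zeta^k-n$, its transform is

$$w_k\hat y(k)=\hat x(k)+\zeta^ky_N. \tag{12}$$

Put $q=N/n$. Solving the recurrence and summing a geometric series gives

$$y_N=-\frac1n\sum_{j=1}^Nq^{N-j}x_j=-(q^N-1)\sum_{k\ne0}\frac{\hat x(k)}{w_k}. \tag{13}$$

For $N\ge3$ we have $q^N-1<3$ and $|w_k|^2=1+4Nn\sin^2(\pi k/N)\ge9\|k\|^2$. Also $\sum_{k\ne0}1/\|k\|\le H$. Eqs. 12 and 13 therefore imply

$$W(y)\le\frac{H+1}3\sum_{k\ne0}\frac{|\hat x(k)|}{\|k\|}=\frac{H+1}3\sum_{k\ne0}\frac{|\hat X(k)|}{\|gk\|}.$$

Let $k$ have additive order $r>1$. Then $gk$ is uniform on the $\varphi(r)$ elements of order $r$, which are multiples of $N/r$. Since $r$ divides $N$,

$$E\frac1{\|gk\|}\le\frac{rH}{N\varphi(r)}\le\frac H{\varphi(N)}.$$

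Thus $E\,W(y)\le\beta_NW(X)$, and iteration proves the expectation bound. Markov's inequality and the Borel–Cantelli lemma give the rate. The estimate of $\ln(1/\beta_N)$ uses $N/\varphi(N)=O(\ln N)$.

For the Gaussian kernel, every normalized weight is at least $\nu=e^{-D_0^2/h^2}/n$. In a sweep, each later move gives weight at least $\nu$ to the new position of the first point. Hence $D_{lN}\le(1-\nu)^lD_0$. A Gaussian sweep started at diameter $D$ differs from the linear sweep by $O_N(D^3/h^2)$. So sweep $l+1$ multiplies $W$, in conditional expectation, by at most $\beta_N+C(1-\nu)^{2l}$, where $C$ depends on $N$ and $D_0/h$. The product of the first $l$ such factors is $O(\beta_N^{\,l})$ as $l\to\infty$, and the same rate follows. ∎

Under any data-independent order, the limit of Eq. 2 is a fixed convex combination of the data, so one outlier can carry it arbitrarily far. To prevent this, use greedy selection until at least $N/2$ distinct points have been selected, and then switch to Algorithm 1. A point of $S$ has been selected by then, so Proposition 1 still holds. If the switch never occurs, more than half of the initial points equal the limit.

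### 4.2 Optimality

**Theorem 4** *Use a broad Epanechnikov kernel in $\mathbb R^d$, and put $\Lambda_N=\frac N{N-2}\ln N$.*

*(a) For each fixed sequence of indices, Lebesgue almost every dataset has upper rate at most $\Lambda_N$.*

*(b) For almost every dataset, every sequence of indices has upper rate at most $(1+1/d)\Lambda_N$.*

*(c) For every affinely independent dataset, every sequence of indices has upper rate at most $\Lambda_N$.*

*Proof.* Each coordinate of the centered dataset is a vector in $\mathcal H=\mathbf 1^\perp\subset\mathbb R^N$. Let $u_i$ be the projection of the $i$-th basis vector onto $\mathcal H$. By Eq. 2, moving point $i$ is the orthogonal projection onto $\mathcal H_i=\mathcal H\cap u_i^\perp$, which has dimension $N-2$. For $i\ne j$, the cosine between $u_i$ and $u_j$ is $-1/n$. So the projection from $\mathcal H_j$ to $\mathcal H_i$ multiplies volume by $1/n$.

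For indices $i_1,\dots,i_t$, the resulting map $P_t:\mathcal H_{i_1}\to\mathcal H_{i_t}$ therefore has $|\det P_t|\ge N^{-t}$. The states in $\mathcal H_{i_1}^d$ that lead to $\sqrt{V_t}\le e^{-\rho t/N}$ have volume at most

$$C_{N,d}\big(Ne^{-\rho(N-2)/N}\big)^{dt}.$$

This is summable in $t$ when $\rho>\Lambda_N$. When $\rho>(1+1/d)\Lambda_N$, it remains summable after multiplication by the number $N^t$ of index sequences. The first move is a surjective linear map onto $\mathcal H_{i_1}^d$, so null sets pull back to null sets. Since $V_t\le ND_t^2$, the Borel–Cantelli lemma proves (a) and (b).

In (c), the coordinates span $\mathcal H_{i_1}$ after the first move. Hence $\sqrt{V_t}\ge c\|P_t\|\ge cN^{-t/(N-2)}$, where $c>0$ depends on the dataset. ∎

Parts (b) and (c) cover every selection rule, including rules with unlimited lookahead. By Fubini's theorem, (a) covers random data-independent orders.

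## 5 Comparison of the Selection Rules

Table 1 collects the rates for a broad Epanechnikov kernel.

| Selection | Rate | Data |
|---|---|---|
| Greedy, standard bound | $\ge1/2$ | all |
| Greedy | $=\lambda_N\to2.0888\ldots$ | as in Theorems 1 and 2 |
| Random strides, almost surely | $\ge\ln N-O(\ln\ln N)$ | all |
| Any data-independent order | $\le(1+o(1))\ln N$ | almost all |
| Any rule | $\le(1+1/d+o(1))\ln N$ | almost all |

**Table 1.** Decrease of the logarithm of the diameter per sweep.

The gap already appears at finite accuracy. Suppose that the diameter must be reduced by a factor $N$. Greedy EMS needs $(1+o(1))N\ln N/\lambda$ moves on the data of Theorem 1, and $\Omega(N\ln N)$ moves on the event constructed for Theorem 2. Algorithm 1 succeeds in $2N$ moves on any dataset, except with probability at most $2N^{3/2}\beta_N^2\to0$.

In their spike sorting experiments, Zhao et al. fit a decay of $10^{-\alpha}$ per iteration per point and report $\alpha=0.99\pm0.11$. The spiral has $\alpha=\lambda/\ln10\approx0.907$. This agreement is only suggestive, because those experiments use adaptive bandwidths and few sweeps.

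## 6 Conclusions

For a fixed broad Epanechnikov kernel and $d\ge2$, the worst-case rate of greedy EMS stays bounded as $N$ grows, while the best worst-case rate is of order $\ln N$. Random strides attain this order. Their leading constant is optimal among data-independent orders, and among all rules as $d\to\infty$. Greedy selection remains useful at the start of a run, where it removes the influence of distant outliers.

We have not determined the exact worst-case greedy rate, which lies between $1/2$ and $\lambda_N$ for $d\ge2$ and large $N$. The probability obtained in Theorem 2 is very small, and we do not know whether most normal samples spiral. The adaptive bandwidth of [1] is outside our analysis.

## References

1. Zhao, Q., Yang, Z., Tao, H., Liu, W.: Evolving mean shift with adaptive bandwidth: a fast and noise robust approach. In: Asian Conference on Computer Vision (2009)
2. Cheng, Y.: Mean shift, mode seeking, and clustering. IEEE Transactions on Pattern Analysis and Machine Intelligence **17**(8) (1995) 790–799
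3. Trigano, T., Sepulcre, Y., Lapidot, I.: Doubly stochastic mean-shift clustering. arXiv:2602.15393 (2026)
4. Nutini, J., Schmidt, M., Laradji, I., Friedlander, M., Koepke, H.: Coordinate descent converges faster with the Gauss–Southwell rule than random selection. In: International Conference on Machine Learning (2015)
5. Lee, C.-P., Wright, S.J.: Random permutations fix a worst case for cyclic coordinate descent. IMA Journal of Numerical Analysis **39**(3) (2019) 1246–1275
6. Gürbüzbalaban, M., Ozdaglar, A., Vanli, N.D., Wright, S.J.: Randomness and permutations in coordinate descent methods. arXiv:1803.08200 (2018)
7. Kim, D., Lee, J., Yun, C.: Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. In: International Conference on Machine Learning (2025)
8. Li, X., Sun, R.: Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654 (2026)
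9. Grinfeld, M., Volkov, S., Wade, A.R.: Convergence in a multidimensional randomized Keynesian beauty contest. arXiv:1301.0887 (2013)
10. Elmachtoub, A.N., Van Loan, C.F.: From random polygon to ellipse: an eigenanalysis. SIAM Review **52**(1) (2010) 151–170
11. Corless, R.M., Gonnet, G.H., Hare, D.E.G., Jeffrey, D.J., Knuth, D.E.: On the Lambert W function. Advances in Computational Mathematics **5** (1996) 329–359
12. Hale, J.K., Verduyn Lunel, S.M.: Introduction to Functional Differential Equations. Springer (1993)
13. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
14. Tropp, J.A.: Greed is good: algorithmic results for sparse approximation. IEEE Transactions on Information Theory **50**(10) (2004) 2231–2242
15. Gribonval, R., Vandergheynst, P.: On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. IEEE Transactions on Information Theory **52**(1) (2006) 255–261
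16. Niederreiter, H.: Random Number Generation and Quasi-Monte Carlo Methods. SIAM (1992)
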